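# A short proof of the sub-MDP reduction for Scalable Oversight in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A labeler who can judge only short outputs may still supervise a long one, provided it is built from short parts. The main theorem of Yan and Lipton makes this precise for goal-conditioned hierarchical reinforcement learning: the regret of their algorithm H-UCB-VI is at most the sum of the low-level regret bounds, up to logarithms and sampling error. We give a short, self-contained proof with explicit constants. In place of the original four-term regret decomposition, we telescope the planner's values along the trajectory that actually occurs. The only outside result used is the Azuma–Hoeffding inequality. The proof also shows that a penalty equal to the horizon suffices for a missed goal, which removes an instance-dependent constant from the algorithm.

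## 1 Introduction

Scalable oversight concerns the supervision of models whose outputs are too large for a person to assess whole. Hierarchy offers one route. A high-level policy sets goals, low-level policies pursue them, and the labeler scores one short piece at a time. The danger is that a piece which misses its goal also spoils the pieces after it.

Yan and Lipton [11, Theorem 1] show that penalizing missed goals makes the low-level errors accumulate additively. Their proof follows the analysis of UCB-VI [2]. It compares the ideal high-level transitions with those induced by the changing sub-policies, splits the regret into four sums, and reassembles parts of these sums into sub-MDP regrets. We ask whether the reduction can be proved without analyzing the induced transitions at all.

It can. A missed goal lowers the planner's value by at most the penalty, and the low-level learner has already been charged that penalty. This holds trajectory by trajectory, so only a sum of confidence widths remains to be bounded.

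### 1.1 Preliminaries

We work in the setting of [11]. The MDP has finite state space $S$, finite action space, rewards in $[0,1]$, start state $s_1$ and horizon $H=H_hH_l$. An episode consists of $H_h$ blocks of $H_l$ steps. There are $K$ episodes, and hence $T=KH_h$ blocks.

**Bounded Feedback:** The labeler reports the return of each block and never assesses a whole episode.

#### 1.1.1 Goal-conditioned HRL

**Interaction Protocol:** At the start of a block, in state $s$, the agent picks an action $a$ from a finite set $A^h$. This determines a goal state $g(s,a)$ and a sub-MDP $M(s,a)$, in which a sub-policy $\pi$ runs for $H_l$ steps from $s$. The next block starts at the exit state. The block is a *miss* if the exit state is not $g(s,a)$. We write $r(\pi)\in[0,H_l]$ for the expected return of $\pi$, and $p(\pi)$ for its probability of a miss.

**Equivalent sub-MDPs:** As in [10, 11], we are given a partition $\mathcal C$ of $S\times A^h$ into clusters, which may be singletons. Sub-MDPs in a cluster $c$ agree up to a relabeling of states, including their start, goal and policy class $\Pi_c$. Observations are pooled within each cluster, and $c(s,a)$ denotes the cluster of $(s,a)$.

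#### 1.1.2 Learning Task

**Assumption 1** (Goal-Reachability). *Each $\Pi_c$ contains a policy with $p(\pi)=0$.*

**Definition 1.** *Let $r_c^*=\sup\{r(\pi):\pi\in\Pi_c,\ p(\pi)=0\}$. The optimal goal-reaching value is given by $V^*_{H_h+1}=0$ and*
$$V_h^*(s)=\max_{a\in A^h}\big\{r^*_{c(s,a)}+V^*_{h+1}(g(s,a))\big\}\in[0,H].$$

**Learning Goal:** Let $G_k\in[0,H]$ be the return of episode $k$. Let $\pi^k$ be the policy executed in that episode, including any sub-policy updates made during it. Its value is
$$V_1^{\pi^k}(s_1)=\mathbb E[G_k\mid\text{history before episode }k].$$
We seek to bound the regret $\sum_{k}\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big)$.

### 1.2 Takeaways

- The reduction follows from one concentration event, optimism and a harmonic sum. It needs neither the induced high-level transitions nor a Bellman equation for the executed policy.
- Any miss penalty $\kappa\ge H$ works. It need not be large enough to force optimal sub-policies to reach their goals.

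## 2 Related Works

**HRL under cardinal rewards:** The closest work is [11]. The model, the penalized reward, the bonus, the algorithm and the theorem all come from that paper, and we know of no other proof of the theorem. Our contribution is the shorter analysis and the weaker condition on the penalty. The notion of equivalent sub-MDPs is from Wen et al. [10]. Later guarantees include regret bounds for sparse rewards with optimistic low-level learners [5], and sample complexity bounds for best policy identification [8]. By contrast, the theorem studied here allows dense rewards and arbitrary no-regret learners.

**Regret bounds as bonuses:** Using a learner's regret bound as a confidence bonus appears earlier in work on combining bandit algorithms [1, 4, 9]. For $H_h=1$, our argument is essentially the hierarchical bandit proof of Kao, Wei and Subramanian [9, Section 3], which compares both the estimate and the learner's performance with the learner's optimum. Telescoping optimistic values along a realized trajectory is also standard [7, 12]. Our treatment of counts that grow within an episode is a form of the count-doubling argument of [7].

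## 3 Learning from Cardinal Feedback

We first rewrite H-UCB-VI in terms of one score per block, and then state its guarantee. Appendix A contains the complete proofs.

### 3.1 Sub-MDP reward design for H-UCB-VI

**Penalized score:** Fix $\kappa\ge H$. A block with return $\hat r$ and miss indicator $z\in\{0,1\}$ has score
$$Y=\hat r-\kappa z\in[-\kappa,H_l].$$
The sub-MDP return used in [11] is $Y+\kappa$, and this shift does not affect regret. Define
$$J(\pi)=r(\pi)-\kappa p(\pi),\qquad \mu_c=\sup_{\pi\in\Pi_c}J(\pi).$$
Assumption 1 gives $\mu_c\ge r_c^*\ge0$.

Each cluster has a learner $\mathcal A_c$, and the learners may share data. On the $i$-th visit to $c$, the learner plays $\pi_{c,i}\in\Pi_c$ and obtains score $Y_{c,i}$. Let $N_c$ be the total number of visits to $c$. The sub-MDP regret is
$$\mathcal R_c(n)=\sum_{i=1}^n\big(\mu_c-J(\pi_{c,i})\big)\ge0.$$

**Assumption 2** (Sub-MDP regret bounds). *There are known nondecreasing functions $B_c\ge 0$ such that, with probability at least $1-\delta'$, we have $\mathcal R_c(n)\le B_c(n)$ for all $c$ and $1\le n\le N_c$.*

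Here $B_c(n)$ is the quantity $UB(\mathcal R^n(s,a))$ of [11], whose proof also takes it to be nondecreasing.

**UCB construction:** Fix $\delta\in(0,1/2]$, and put $L=\ln(|\mathcal C|T/\delta)$ and $\beta=2(\kappa+H_l)L$. Note that $\beta\ge H$. Set $U_c(0)=+\infty$, and for $n\ge1$ set
$$w_c(n)=B_c(n)+\beta\sqrt n,\qquad U_c(n)=\frac1n\Big(w_c(n)+\sum_{i=1}^nY_{c,i}\Big).\tag{1}$$
Expanding the scores shows that $U_c(n)$ is exactly the index $\bar r_n+b_r(n)$ of [11].

> **Algorithm 1** H-UCB-VI [11]
>
> For each episode $k=1,\dots,K$:
>
> 1. Let $n_c^k$ be the number of visits to $c$ before this episode, and set $V^k_{H_h+1}=0$.
> 2. For $h=H_h,\dots,1$ and all $(s,a)$, with $c=c(s,a)$, compute
> $$Q_h^k(s,a)=\min\big\{H,\ U_c(n_c^k)+V^k_{h+1}(g(s,a))\big\},\qquad V_h^k(s)=\max_aQ_h^k(s,a).\tag{2}$$
> 3. For $h=1,\dots,H_h$, choose $a_h\in\arg\max_aQ_h^k(s_h,a)$. Run the current policy of $\mathcal A_{c(s_h,a_h)}$, observe the exit state $s_{h+1}$, and update that learner.

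All the probability in the analysis is contained in the following lemma.

**Lemma 1** (Concentration). *With probability at least $1-\delta-\delta'$, both of the following hold:*
$$\Big|\sum_{i=1}^n(\mu_c-Y_{c,i})\Big|\le w_c(n)\quad\text{for all }c\text{ and }1\le n\le N_c,\tag{3}$$
$$\sum_{k=1}^K\big(G_k-V_1^{\pi^k}(s_1)\big)\le\beta\sqrt K.\tag{4}$$

By (1), inequality (3) is equivalent to
$$0\le U_c(n)-\mu_c\le 2w_c(n)/n.\tag{5}$$

### 3.2 Regret Analysis of H-UCB-VI

**Theorem 1** (Reduction to sub-MDP regret). *Let $\kappa\ge H$. Under Assumptions 1 and 2, with probability at least $1-\delta-\delta'$,*
$$
\begin{aligned}
\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big)
&\le\sum_{k=1}^K\big(V_1^k(s_1)-V_1^{\pi^k}(s_1)\big)\\
&\le\sum_{c:\,N_c\ge1}(6+4\ln N_c)\big(B_c(N_c)+\beta\sqrt{N_c}\big).
\end{aligned}\tag{6}
$$

*Proof Sketch.* The planned value of an episode is at most the sum of the indices it uses, plus $\kappa$ for each miss. Subtracting the realized return leaves $\sum(U-\mu)+\sum(\mu-Y)$. Over all episodes, the first sum is harmonic by (5) and the cap at $H$. The second is bounded by (3). Finally, (4) replaces realized returns by their conditional means. Appendix A.3 gives the details. $\square$

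**Recovering the original statement:** In [11], $\kappa=\max(C,2H)$, where $C$ is large enough that the maximizers of $r-Cp$ are goal-reaching. Then $J(\pi)\le r(\pi)-Cp(\pi)\le r_c^*$. So $\mu_c=r_c^*$, and $\mathcal R_c$ is the sub-MDP regret of that paper. Its proof assumes $C=O(H_hH_l)$ [11, Appendix B.3.1]. Under that assumption, the right side of (6) is
$$\tilde O\Big(\sum_{c}\big(B_c(N_c)+H_hH_l\sqrt{N_c}\big)\Big),$$
which is Theorem 1 of [11].

Since $\sum_cN_c=T$, the Cauchy–Schwarz inequality gives the following.

**Corollary 1.** *If $B_c(n)\le b\sqrt n$ for all $c$ and $n$, then the bound (6) is at most $(6+4\ln T)(b+\beta)\sqrt{|\mathcal C|H_hK}$.*

**Comparison with the original proof:** We keep counterparts of the concentration and optimism steps of [11] (its Lemmas 5–7), but concentrate returns and misses together. The rest of that proof consists of the four-term decomposition (Proposition 3), the bounds on the transition and reward terms (Lemmas 8 and 9), and their recombination (Theorem 3). All of this is replaced by (7)–(9) below. These displays also account for repeated visits to a cluster under one plan, whereas Lemma 9 of [11] sums the indices as if they were refreshed at every visit.

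**Choice of penalty:** The constant $C$ is not controlled by the horizon. Suppose a cluster has two policies: one earns $0$ and never misses, and the other earns $1$ and misses with probability $\eta$. Then $C>1/\eta$.

A large penalty has a real cost in (6). Take one state, one action, zero reward, $H=1$ and $B_c=0$. Then $V_1^k(s_1)\ge\min\{1,\beta/\sqrt K\}$, so the middle sum in (6) is at least $\min\{K,\beta\sqrt K\}$. Theorem 1 lets us take $\kappa=H$, which gives the sampling term $\tilde O(H\sqrt{N_c})$ without knowing or bounding $C$.

## 4 Discussion

Low-level regrets add up because the miss penalty covers the entire range of the planner's value function. Using this fact before taking expectations is what shortens the proof.

**Limitations & Future Work:** As in [11], the benchmark depends on the given goal function. The bounds $B_c$ must be valid for the penalized score, so they may themselves grow with $\kappa$. We have not treated the separate results of [11] on preference feedback, where scores are not observed. It would be interesting to know whether a similar argument applies there.

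## A Proofs for Section 3

### A.1 Concentration

We use the Azuma–Hoeffding inequality [3, 6] in the following form. Suppose $X_1,\dots,X_n$ are adapted to a filtration $(\mathcal F_i)_{i\ge0}$ and lie in a fixed interval of length $\ell$. Then for $t>0$,
$$\Pr\Big(\Big|\sum_{i=1}^n\big(X_i-\mathbb E[X_i\mid\mathcal F_{i-1}]\big)\Big|>t\Big)\le2e^{-2t^2/(n\ell^2)}.$$
For $\ell=\kappa+H_l$ and $t=\beta\sqrt n$, the right side is $2e^{-8L^2}$.

*Proof of Lemma 1.* Applying this to $G_1,\dots,G_K$ gives (4).

Next, for each $c$ and $n\le T$, apply it to $Y_{c,1},\dots,Y_{c,n}$, setting $Y_{c,i}=0$ for $i>N_c$. Here $\mathcal F_{i-1}$ is the history at the moment when $\pi_{c,i}$ has been chosen but not yet run, or the whole history if there is no $i$-th visit. On the event $\{i\le N_c\}\in\mathcal F_{i-1}$, the conditional mean of $Y_{c,i}$ is $J(\pi_{c,i})$. So for $n\le N_c$, the sum in (3) is within $\beta\sqrt n$ of $\mathcal R_c(n)$. Outside an event of probability $\delta'$, all these regrets satisfy $0\le\mathcal R_c(n)\le B_c(n)$, which gives (3).

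Since $L\ge\ln2$, the applications of Azuma–Hoeffding fail with total probability at most
$$2(|\mathcal C|T+1)e^{-8L^2}\le4\delta e^{L-8L^2}\le4\delta e^{-2L}\le\delta.\qquad\square$$

From now on, fix an outcome on which (3) and (4) hold. The rest of the argument is deterministic.

### A.2 Optimism Lemma

**Lemma 2.** *For all $k$ and $h$, we have $0\le V_h^*\le V_h^k\le H$.*

*Proof.* Only the middle inequality needs proof, and it holds at $h=H_h+1$. By (5) and the convention $U_c(0)=+\infty$, we have $U_c(n_c^k)\ge\mu_c\ge r_c^*$. So if $V^k_{h+1}\ge V^*_{h+1}$, then (2) gives $V_h^k\ge\min\{H,V_h^*\}=V_h^*$. $\square$

### A.3 Overall Regret Bound

*Proof of Theorem 1.* The first inequality in (6) follows from Lemma 2. For the second, write $W_c=w_c(N_c)\ge H$ for each visited cluster.

**One episode.** Fix $k$. Let block $h$ have cluster $c_h$ and miss indicator $z_h$. Write $n_c=n_c^k$, and let $m_c$ be the number of visits to $c$ in this episode. Since $a_h$ is greedy,
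$$V_h^k(s_h)\le U_{c_h}(n_{c_h})+V^k_{h+1}(g(s_h,a_h))\le U_{c_h}(n_{c_h})+\kappa z_h+V^k_{h+1}(s_{h+1}).\tag{7}$$
The second step is an equality if $z_h=0$. If $z_h=1$, it follows from $0\le V^k_{h+1}\le H\le\kappa$.

Define
$$\Delta_k=V_1^k(s_1)-\sum_{h=1}^{H_h}(\mu_{c_h}+\kappa z_h).$$
Summing (7) over $h$ gives $\Delta_k\le\sum_h\big(U_{c_h}(n_{c_h})-\mu_{c_h}\big)$. Also $\Delta_k\le H$, because every $\mu_c\ge0$. By (5) and the monotonicity of $w_c$,
$$\Delta_k\le\min\Big\{H,\sum_c2W_c\frac{m_c}{n_c}\Big\}\le\sum_c2W_c\min\Big\{1,\frac{m_c}{n_c}\Big\}\le\sum_c4W_c\sum_{i=n_c+1}^{n_c+m_c}\frac1i.\tag{8}$$
These sums run over clusters with $m_c\ge1$, and $m_c/0=+\infty$. The middle step uses $H\le 2W_c$. The last uses $\min\{1,m/n\}\le2m/(n+m)$.

**All episodes.** As $k$ varies, the ranges $n_c<i\le n_c+m_c$ partition $\{1,\dots,N_c\}$. Hence $\sum_k\Delta_k\le\sum_c4W_c(1+\ln N_c)$, where sums now run over all visited clusters. Each block has return $Y+\kappa z$, so the definition of $\Delta_k$ and (3) give
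$$\sum_{k=1}^K\big(V_1^k(s_1)-G_k\big)=\sum_{k=1}^K\Delta_k+\sum_c\sum_{i=1}^{N_c}(\mu_c-Y_{c,i})\le\sum_c(5+4\ln N_c)W_c.\tag{9}$$
Finally, $\beta\sqrt K\le\beta\sum_c\sqrt{N_c}\le\sum_cW_c$. Adding (4) to (9) therefore proves (6). $\square$
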